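# A 64/39-Approximation Algorithm and a 3/2 Hardness Bound for the Minimum Order-Preserving Submatrix Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MinOPSM problem asks for an order-preserving submatrix of an m × n matrix that omits as few entries as possible. Hochbaum and Levin [2013] gave a 3-approximation algorithm for it with running time O(m²n). We give a deterministic polynomial-time algorithm with approximation factor 64/39 < 1.642, based on a linear program strengthened by triangle inequalities. We also show that the factor 2/(1 − e⁻²) < 2.32 is attainable in O(m²n) time. In the other direction, we reduce Unique Games to approximating MinOPSM within any fixed factor below 3/2. With the Unique Games Theorem, proved in a recent preprint [OpenAI 2026], this gives NP-hardness. For matrices with nonnegative entry weights we obtain the factor 5/2, and Unique Games hardness below 2.

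## 1. INTRODUCTION

A basic task in the analysis of gene expression data is to find a group of genes that behave alike under a group of conditions [Cheng and Church 2000]. In the model of Ben-Dor et al. [2003], genes behave alike if they rank the conditions in the same way. The input is a real m × n matrix A = (a_ij). A submatrix is *order preserving* if its columns can be arranged so that each of its rows is strictly increasing. The OPSM problem asks for an order-preserving submatrix with the most entries. Its complement, MinOPSM, minimizes the number of entries outside the submatrix. We denote this minimum by OPT.

Ben-Dor et al. [2003] proved NP-hardness and proposed a heuristic, and Trapp and Prokopyev [2010] developed exact integer programming methods. Hochbaum and Levin [2013] gave the first approximation algorithms for MinOPSM. They obtained the factor 5 from a set cover formulation, and the factor 3 from a primal-dual algorithm that runs in O(m²n) time. They also stated the factor 3 for weighted entries. We know of no later improvement of these factors.

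Our main contribution is a 64/39-approximation algorithm for MinOPSM. It rests on two consequences of transitivity. First, once the rows are chosen, the best set of columns is a longest chain in a partial order, so only the rows need to be rounded. Second, if every two of three columns are put out of order by some chosen row, then two of the chosen rows suffice to do so. The second fact yields a family of valid inequalities, under which the columns of small fractional value split into two chains. The algorithm solves linear programs and is therefore slower than that of Hochbaum and Levin. We show separately that their primal-dual process gives a factor below 2.32 in the original running time.

We also prove a lower bound of 3/2, so the factor 64/39 exceeds the best possible one by less than ten percent, subject to the hardness of Unique Games and P ≠ NP. Table I lists the results.

**Table I.** Approximation factors. The lower bounds are by reduction from Unique Games.

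| Problem | Hochbaum and Levin [2013] | This article | Hard below |
|---|---|---|---|
| MinOPSM, polynomial time | 3 | 64/39 (Theorem 3.4) | 3/2 (Theorem 5.4) |
| MinOPSM, O(m²n) time | 3 | 2/(1 − e⁻²) (Theorem 4.1) | 3/2 (Theorem 5.4) |
| Weighted MinOPSM, polynomial time | 3 | 5/2 (Proposition 3.5) | 2 (Proposition 5.5) |

Several ingredients come from earlier work. The enumeration of column orders, the formulation with a row budget, and the primal-dual process of Section 4 are due to Hochbaum and Levin [2013]. Rounding with correlated thresholds goes back to the algorithm of Lovász [1975] for vertex cover in k-partite hypergraphs. Random thresholds are also standard for prize-collecting problems [Goemans 2009]. Our hardness gadget encodes in permutations the integrality gap of Aharoni et al. [1996] for 3-partite hypergraphs. For hypergraph vertex cover, that gap was turned into a hardness result by Guruswami et al. [2015], building on Kumar et al. [2011]. Our soundness proof uses the junta method of Dinur and Safra [2005] and Khot and Regev [2008].

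*Article Outline.* Section 2 presents the rounding scheme and illustrates it with a 2-approximation algorithm. Section 3 adds the triangle inequalities and proves the main theorem. Section 4 treats the O(m²n)-time algorithm, and Section 5 proves the lower bounds. Section 6 concludes.

## 2. A FORMULATION OF MINOPSM AND A 2-APPROXIMATION ALGORITHM

### 2.1. Problem Formulation

Fix an optimal submatrix, and suppose that it deletes R\* rows and C\* columns. Sorting the columns of A by any row of this submatrix, with ties broken arbitrarily, puts the columns of the submatrix in the correct order. Our algorithms try all m rows. In the analysis we may therefore assume that the rows of the optimal submatrix increase from left to right.

We say that row i *inverts* the pair of columns {j, k}, where j < k, if a_ij ≥ a_ik. Let r_i and c_j indicate the deletion of row i and of column j. For a row budget R, the formulation of Hochbaum and Levin [2013] has the following relaxation.

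$$
\begin{aligned}
\text{(LP1)}\qquad \min\ & \textstyle\sum_j c_j\\
\text{subject to}\ \ & r_i+c_j+c_k\ge 1 && \text{whenever row } i \text{ inverts } \{j,k\},\\
& \textstyle\sum_i r_i\le R,\\
& 0\le r_i,c_j\le 1 && \text{for all } i,j.
\end{aligned}
$$

For a set S of rows, write j ≺_S k if j < k and a_ij < a_ik for every i ∈ S. This is a strict partial order on the columns. Two columns are incomparable exactly when some row of S inverts them, in which case we say that they *conflict*. The rows of S and any chain of ≺_S form an order-preserving submatrix. A longest chain is a longest path in an acyclic digraph and can be found in O(mn²) time.

### 2.2. The Algorithm

For each of the m column orders and each R ∈ {0, …, m}, the algorithm proceeds as follows.

1. Compute an optimal solution (r, c) of the relaxation.
2. Form the sets S_θ = {i : r_i ≤ θ} for θ ∈ [0, 1]. At most m + 1 of them are distinct.
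3. For each such set S, record the submatrix formed by S and a longest chain of ≺_S.

The output is the largest submatrix recorded. The algorithm is deterministic and runs in polynomial time. Randomness appears only in its analysis.

### 2.3. The Approximation Factor

Call a vector y ∈ [0, 1]ⁿ *admissible for S* if the columns with y_j < 1 satisfy two conditions: no three of them conflict pairwise, and y_j + y_k ≥ 1 whenever two of them, j and k, conflict.

**LEMMA 2.1.** *If y is admissible for S, then there is a random chain of ≺_S that omits each column j with probability y_j.*

PROOF. The columns with y_j < 1 contain no antichain of size three. By the theorem of Dilworth [1950], they can be partitioned into two chains. Draw ξ uniformly from (0, 1). Keep a column j of the first chain if ξ > y_j, and a column k of the second chain if ξ < 1 − y_k. Omit all other columns. Each column is omitted with the required probability. If j and k are kept and belong to different chains, then y_j + y_k < 1, so they do not conflict. ∎

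The next lemma reduces the analysis to the choice of one function. Its condition (ii) accounts for the product term in the objective of MinOPSM.

**LEMMA 2.2.** *Run the algorithm with (LP1), possibly strengthened by inequalities that hold for all its binary solutions. Let 0 < b ≤ 1, and let y : [0, 1] × [0, b] → [0, 1] be a measurable function such that*

(i) *for every feasible (r, c) and every θ ∈ [0, b], the vector (y(c_j, θ))_j is admissible for S_θ;*

(ii) *y(c, θ) ≥ c for all c and θ;*

(iii) *∫₀ᵇ y(c, θ) dθ ≤ c for all c.*

*Then the algorithm deletes at most OPT/b entries.*

PROOF. Consider the iteration with R = R\*. Its solution satisfies Σr_i ≤ R\* and Σc_j ≤ C\*. Draw θ uniformly from [0, b]. Keep the rows of S_θ, and keep the random chain given by (i) and Lemma 2.1.

We claim that entry (i, j) is deleted with probability at most (r_i + c_j − r_i c_j)/b. If r_i ≥ b, this bound is at least 1. Otherwise, by (ii) and (iii), the probability is

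$$
\frac1b\left(r_i+\int_0^b y(c_j,\theta)\,d\theta-\int_0^{r_i} y(c_j,\theta)\,d\theta\right)\le \frac{r_i+c_j-r_ic_j}{b}.
$$

Summing over all entries, the expected number of deleted entries is at most

$$
\frac{mn-\left(m-\sum_i r_i\right)\left(n-\sum_j c_j\right)}{b}\le\frac{mn-(m-R^*)(n-C^*)}{b}=\frac{\mathrm{OPT}}{b}.
$$

The algorithm tries every S_θ with a longest chain, so its output is at least as good as every outcome of this experiment. ∎

As a first application, use (LP1) with b = 1/2. Set y(c, θ) = 1 if c ≥ (1 − θ)/2, and y(c, θ) = c otherwise. Two columns that conflict under S_θ satisfy c_j + c_k ≥ 1 − θ, so no two columns with y < 1 conflict. This gives (i), and (ii) is immediate. Condition (iii) is clear for c ≤ 1/4 and for c ≥ 1/2. In the remaining range the integral equals

$$
c/2+(1-c)(2c-1/2)=c-2(c-1/2)^2\le c.
$$

Thus (LP1) already yields a 2-approximation algorithm.

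## 3. A STRENGTHENED FORMULATION AND A 64/39-APPROXIMATION ALGORITHM

### 3.1. Triangle Inequalities

Let (LP2) consist of (LP1) and the inequalities

$$
r_i+r_{i'}+c_j+c_k+c_l\ge 2. \tag{1}
$$

We impose (1) for all distinct columns j, k, l, in any order, and all rows i, i′ such that i inverts both {j, k} and {j, l}, and i′ inverts {k, l}. The two rows may coincide. There are O(m²n³) such inequalities.

**LEMMA 3.1.** *Every binary solution of (LP1) satisfies (1). Moreover, if (r, c) is feasible for (LP2) and the columns j, k, l conflict pairwise under S_θ, then c_j + c_k + c_l ≥ 2(1 − θ).*

PROOF. Consider a binary solution. If r_i + r_i′ = 0, then at least two of the three columns are deleted. If r_i + r_i′ = 1, then the surviving row forces the deletion of at least one of them. If r_i + r_i′ = 2, there is nothing to prove.

For the second statement, name the columns so that j < k < l. Some row i ∈ S_θ has a_ij ≥ a_il. It cannot satisfy a_ij < a_ik < a_il, so it also inverts {j, k} or {k, l}. The remaining pair is inverted by some row i′ ∈ S_θ. Hence (1) applies to these rows and columns, and r_i + r_i′ ≤ 2θ completes the proof. ∎

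### 3.2. The Rounding Function

Let b = 39/64. For a given θ ∈ [0, b], call c *low* if c ≤ (1 − θ)/3, *high* if c ≥ 2(1 − θ)/3, and *middle* otherwise. Define

$$
y(c,\theta)=
\begin{cases}
c & \text{if } c \text{ is low},\\
c+\theta/2 & \text{if } c \text{ is middle and } \theta\le 1/4,\\
1/2 & \text{if } c \text{ is middle and } \theta> 1/4,\\
1 & \text{if } c \text{ is high}.
\end{cases}
$$

In the second case c + θ/2 < 2/3, so all values lie in [0, 1].

**LEMMA 3.2.** *With the relaxation (LP2), this function satisfies conditions (i) and (ii) of Lemma 2.2.*

PROOF. A column with y(c_j, θ) < 1 has c_j < 2(1 − θ)/3. By Lemma 3.1, no three such columns conflict pairwise. Suppose that two of them, j and k, conflict. Then c_j + c_k ≥ 1 − θ, so both values exceed (1 − θ)/3 and both are middle. If θ ≤ 1/4, their y-values sum to c_j + c_k + θ ≥ 1. If θ > 1/4, they sum to 1. This proves (i).

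For (ii), only the third case of the definition needs checking. There c < 2(1 − θ)/3 < 1/2. ∎

**LEMMA 3.3.** *For every c ∈ [0, 1] we have ∫₀ᵇ y(c, θ) dθ ≤ c.*

PROOF. Let F(c) = ∫₀ᵇ (1 − y(c, θ)) dθ. The claim is equivalent to F(c) ≥ b − c, which is trivial for c ≥ b. Put θ₁ = 1 − 3c and θ₂ = 1 − 3c/2. The value c is low for θ ≤ θ₁, middle for θ₁ < θ < θ₂, and high for θ ≥ θ₂.

*Case 1: 1/2 ≤ c ≤ b.* Here θ₁ < 0 < θ₂ ≤ 1/4, so

$$
F(c)+c=(1-c)\theta_2-\frac{\theta_2^2}{4}+c=\frac34-\frac{3c}{4}+\frac{15c^2}{16}.
$$

The right side equals 39/64 at c = 1/2 and increases for c ≥ 2/5.

*Case 2: 1/3 ≤ c ≤ 1/2.* Here θ₁ ≤ 0 and 1/4 ≤ θ₂ ≤ 1/2, so

$$
F(c)=\frac{1-c}{4}-\frac1{64}+\frac12\left(\theta_2-\frac14\right)=\frac{39}{64}-c.
$$

*Case 3: 1/4 ≤ c ≤ 1/3.* Here 0 ≤ θ₁ ≤ 1/4 and θ₂ = (1 + θ₁)/2. The computation of Case 2 changes in two places. On [0, θ₁] the integrand is larger by θ/2, which adds θ₁²/4. If θ₂ > b, stopping the integral at b removes (θ₂ − b)/2 = (θ₁ − 7/32)/4. Hence

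$$
F(c)=b-c+\frac{\theta_1^2-\max\{0,\ \theta_1-7/32\}}{4}.
$$

The last term is nonnegative because θ₁ − θ₁² ≤ 3/16 < 7/32.

*Case 4: c ≤ 1/4.* Here θ₁ ≥ 1/4 and θ₂ > b. If θ₁ ≥ b, the integral of y is bc ≤ c. Otherwise it is

$$
c\,\theta_1+\frac{b-\theta_1}{2}=c-3\left(c-\frac14\right)^2-\frac1{128}<c. \qquad ∎
$$

### 3.3. Approximation Ratio

**THEOREM 3.4.** *There is a deterministic polynomial-time 64/39-approximation algorithm for MinOPSM.*

PROOF. Run the algorithm of Section 2.2 with (LP2). It solves m(m + 1) linear programs, each with m + n variables, O(m²n³) constraints, and integer data of absolute value at most max{m, 2}. For each program it computes at most m + 1 longest chains. The running time is therefore polynomial. Lemmas 3.1–3.3 verify the hypotheses of Lemma 2.2 with b = 39/64. ∎

In *weighted MinOPSM*, entry (i, j) has a nonnegative rational weight w_ij, and the goal is to minimize the total weight of the deleted entries. The triangle inequalities improve the factor for this problem too.

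**PROPOSITION 3.5.** *There is a deterministic polynomial-time 5/2-approximation algorithm for weighted MinOPSM.*

PROOF. Try each of the m column orders. Remove the row budget from (LP2), add variables z_ij with z_ij ≥ r_i and z_ij ≥ c_j, and minimize Σ w_ij z_ij. For the correct order, the value of this program is at most the optimal cost.

Keep the rows of S = S_{2/5}, and put y_j = min{1, 5c_j/2}. A column with y_j < 1 has c_j < 2/5, so by Lemma 3.1 no three such columns conflict pairwise. Two conflicting columns have c_j + c_k ≥ 3/5, and hence y_j + y_k ≥ 1. Thus y is admissible for S.

Apply Lemma 2.1. If i ∉ S, entry (i, j) is deleted with probability 1 ≤ 5r_i/2. If i ∈ S, it is deleted with probability y_j ≤ 5c_j/2. The expected cost is thus at most (5/2) Σ w_ij z_ij. A maximum-weight chain, with weight Σ_{i∈S} w_ij on column j, is at least as good and can be found in polynomial time. ∎

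## 4. A 2.32-APPROXIMATION ALGORITHM OF COMPLEXITY O(m²n)

### 4.1. The Algorithm

We use the primal-dual process of Hochbaum and Levin [2013]. Fix a column order and give each column a *load*, initially zero. A row is *active* if it inverts a pair of surviving columns. In that case it also inverts a pair that is consecutive among the surviving columns. Each active row selects one such pair and raises both loads at rate n/m. When a load that is being raised reaches 1, its column is deleted and the selections are updated. The process ends when no row is active.

Every state of the process gives a feasible solution, consisting of the inactive rows and the surviving columns. There are at most n + 1 such solutions, and we keep the best. Each deletion creates at most one new consecutive pair and is handled in O(m) time [Hochbaum and Levin 2013, Section 3.3]. The running time is O(mn) per order and O(m²n) in total.

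### 4.2. Approximation Ratio

The factor 3 of Hochbaum and Levin comes from examining one state of the process. We use all the states together.

**THEOREM 4.1.** *There is a 2/(1 − e⁻²)-approximation algorithm for MinOPSM with running time O(m²n).*

PROOF. Let β = (1 − e⁻²)/2, ρ\* = R\*/m and γ\* = C\*/n. Suppose that the best solution for the correct order deletes Dmn entries. We may assume 0 < D ≤ 1, and we must show that OPT ≥ βDmn.

Let ρ(z) be the fraction of rows active at time z, which is zero after the process ends. Let Γ(z) = 2∫₀ᶻ ρ. The total load at time z is nΓ(z), so at most nΓ(z) columns have been deleted. By the definition of D,

$$
(1-\rho(z))(1-\Gamma(z))\le 1-D.
$$

Hence Γ′ ≥ 2(D − Γ)/(1 − Γ) as long as Γ ≤ 2βD, except at finitely many times. Since 2βD < D, the function Γ reaches 2βD at a time

$$
z_0\le\frac12\int_0^{2\beta D}\frac{1-x}{D-x}\,dx=\beta D+\frac{1-D}{2}\ln\frac1{1-2\beta}=\beta D+1-D.
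$$

At time z, at least m(ρ(z) − ρ\*) active rows belong to the optimal submatrix. Each of them raises the load of some column that the optimum deletes. No load exceeds 1, so

$$
\gamma^*\ge \Gamma(z_0)/2-\rho^*z_0\ge\beta D-\rho^*(\beta D+1-D).
$$

If γ\* ≥ βD, we are done. Otherwise 1 − γ\* > 1 − βD, and

$$
\frac{\mathrm{OPT}}{mn}=\gamma^*+\rho^*(1-\gamma^*)\ge\beta D+\rho^*D(1-2\beta)\ge\beta D. \qquad ∎
$$

## 5. HARDNESS OF APPROXIMATION

### 5.1. Two Known Results

Write [L] = {1, …, L}. A *unique game* is a bipartite multigraph (U, V, E) with a permutation π_e of [L] on each edge. A labeling ℓ : U ∪ V → [L] satisfies the edge e = (u, v) if π_e(ℓ(u)) = ℓ(v). We use the following statement.

**(UG)** For every η > 0 there is an L for which it is NP-hard to distinguish between the following two cases, for games in which all vertices of U have the same degree.

- *YES:* Under some labeling, at least (1 − η)|U| vertices of U have all their edges satisfied.
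- *NO:* No labeling satisfies more than η|E| edges.

Khot and Regev [2008] derived (UG) from the Unique Games Conjecture of Khot [2002]. The conjecture is proved in the preprint [OpenAI 2026, Theorem 1.1].

Let μ_p be the distribution on subsets of [L] that includes each element independently with probability p. If a family 𝓕 is closed under taking subsets, then μ_p(𝓕) is nonincreasing in p. The formula of Russo [1982] and the junta theorem of Friedgut [1998] give the following statement; see also Dinur and Safra [2005].

**(J)** For every q ≥ 3 and ε > 0 there is an integer J ≥ 1, independent of L, with the following property. Let 𝓕 be closed under taking subsets, let p ∈ [1/q, 1 − 1/q], and suppose that |dμ_p(𝓕)/dp| ≤ q. Then there is a family 𝓖 with μ_p(𝓕 △ 𝓖) ≤ ε such that membership in 𝓖 depends on at most J coordinates.

### 5.2. The Construction

Fix an integer K ≥ 2. Put q = 3K and δ = 1/(3q³). Take J from (J) with ε = δ²/10, and take a game from (UG) with η = 1/(3qJ²).

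Let T = {1 − K, …, 2K}, so that |T| = q. A *block* consists of 2q columns P_s and Q_t, for s, t ∈ T, in the order

$$
P_{1-K},\dots,P_{2K},\ Q_{2K},\dots,Q_{1-K}.
$$

For s, t ∈ T define

$$
I(s,t)=\{z\in[q]: s<z\le q-t\}.
$$

This set shrinks as s or t grows, and its size is at most max{0, q − s − t}. Call Z ⊆ T × T *upward closed* if increasing either coordinate of a member, within T, gives another member.

**LEMMA 5.1.** (a) *If Z is upward closed, then some assignment of distinct values to a block inverts exactly the pairs {P_s, Q_t} with (s, t) ∈ Z.*

(b) *Let 0 ≤ τ ≤ 2K. A subset of a block that contains no pair {P_s, Q_t} with |I(s, t)| ≤ τ omits at least K + τ columns.*

PROOF. (a) Let s(t) be the least s with (s, t) ∈ Z, or 2K + 1 if there is none. Give P_s the value s and Q_t the value s(t) − (t + K)/(q + 1). Since s(t) is nonincreasing in t, the values of the Q-columns increase from left to right, as do those of the P-columns. The value of Q_t lies strictly between s(t) − 1 and s(t). Hence {P_s, Q_t} is inverted exactly when s ≥ s(t).

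(b) If the subset has no P-column or no Q-column, it omits at least q ≥ K + τ columns. Otherwise let s and t be the largest indices of its P-columns and Q-columns. Then q − s − t > τ. The subset omits at least (2K − s) + (2K − t) = K + (q − s − t) columns. ∎

Let N = |E|q^L. We build a matrix with q²N rows and q²N columns.

For each edge e = (u, v) and each function h : [L] → [q] there is one block, which we say is *owned* by u. These N blocks are placed side by side. Filler columns follow, bringing the number of columns to q²N.

Every row has distinct entries and inverts pairs only inside blocks. There are three kinds of rows.

- *Test rows.* For each edge e = (u, v), each τ ∈ [2K] and each function g : [L] → [q], there is a row owned by v, with the associated set X = g⁻¹([τ]). Consider any block, with owner u′ and function h. In this block the row inverts {P_s, Q_t} exactly when some edge f joining u′ and v satisfies π_f(h⁻¹(I(s, t))) ⊆ X.
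- *Base rows.* There are 2qN of these. In every block they invert {P_s, Q_t} exactly when I(s, t) is empty.
- *Increasing rows.* The remaining (q² − 2q − 2K)N > qN rows invert nothing.

All the prescribed sets of pairs are upward closed. The rows can therefore be built by Lemma 5.1(a), shifting the values upward from each block to the next. Since K and L are constants, the construction takes polynomial time.

A solution that deletes ρN rows and γN columns deletes q²N²(ρ + γ − ργ/q²) entries. We call ρ + γ − ργ/q² its *normalized cost*.

### 5.3. The Gap

**LEMMA 5.2.** *In the YES case, some solution has normalized cost at most 2K + 2.*

PROOF. Let ℓ be the promised labeling. Call u ∈ U *good* if all its edges are satisfied. Delete a test row with owner v and set X if ℓ(v) ∈ X, and keep all other rows. Then

$$
\rho=\sum_{\tau=1}^{2K}\frac{\tau}{q}=\frac{2K+1}{3}.
$$

Delete every block whose owner is not good. In a block with a good owner u and function h, put z = h(ℓ(u)). Delete P_s if s ≥ z, and delete Q_t if t > q − z. For a uniform h, the value z is uniform on [q], so on average 2(2K + 1)/3 columns of the block are deleted. Hence ρ + γ ≤ 2K + 1 + 2qη ≤ 2K + 2.

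It remains to check feasibility. If P_s and Q_t both survive in such a block, then z ∈ I(s, t), so no base row inverts them. Suppose that a test row with owner v and set X inverts them through an edge f = (u, v). Since u is good, ℓ(v) = π_f(ℓ(u)) ∈ π_f(h⁻¹(I(s, t))) ⊆ X. That row has therefore been deleted. ∎

**LEMMA 5.3.** *In the NO case, every solution has normalized cost at least 3K − 4.*

PROOF. The normalized cost is at least max{ρ, γ}, so we may assume that ρ, γ ≤ q. Then ργ/q² ≤ 1, and it suffices to prove ρ + γ ≥ 3K − 3. Since ρ ≤ q, a base row and an increasing row survive. The increasing row forces the surviving columns to appear in their given order.

For v ∈ V, let 𝓕_v consist of all subsets of the sets X of surviving test rows owned by v. For u ∈ U, let

$$
\mathcal F_u=\{Y\subseteq[L]:\ \pi_f(Y)\in\mathcal F_v\text{ for some edge } f=(u,v)\}.
$$

These families are closed under taking subsets. Let τ(v) be the largest τ ∈ [2K] with μ_{τ/q}(𝓕_v) ≥ δ. Let τ(u) be the largest τ ∈ [2K] with μ_{τ/q}(𝓕_u) ≥ 1 − δ. Each is defined as 0 if there is no such τ. All expectations below are over a uniform edge (u, v).

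*Deleted rows.* Fix an edge (u, v) and a value τ with τ(v) < τ ≤ 2K. For a uniform g, the set g⁻¹([τ]) has distribution μ_{τ/q}. Less than a δ fraction of the corresponding test rows therefore survive. It follows that

$$
\rho\ge(1-\delta)\,\mathbb E[2K-\tau(v)]\ge 2K-\mathbb E[\tau(v)]-2K\delta. \tag{2}
$$

*Deleted columns.* Fix an edge (u, v), and consider its block for a uniform h. If 1 ≤ |I(s, t)| ≤ τ(u), then h⁻¹(I(s, t)) belongs to 𝓕_u with probability at least 1 − δ. When it does, a surviving test row inverts {P_s, Q_t}. If I(s, t) is empty, the surviving base row inverts the pair. By a union bound over at most q² pairs, Lemma 5.1(b) applies with τ = τ(u) with probability at least 1 − q²δ. Hence

$$
\gamma\ge(1-q^2\delta)\,\mathbb E[K+\tau(u)]\ge K+\mathbb E[\tau(u)]-q^3\delta. \tag{3}
$$

*Comparison of the thresholds.* Call an edge (u, v) *bad* if τ(v) ≥ τ(u) + 3. We show that few edges are bad.

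For each v with τ(v) ≥ 3, the mean value theorem gives a point p_v ∈ [(τ(v) − 1)/q, τ(v)/q] at which |dμ_p(𝓕_v)/dp| ≤ q. For each u with τ(u) ≤ 2K − 3, choose p_u ∈ [(τ(u) + 1)/q, (τ(u) + 2)/q] in the same way for 𝓕_u. These points lie in [1/q, 2/3] and satisfy

$$
\mu_{p_v}(\mathcal F_v)\ge\delta,\qquad \mu_{p_u}(\mathcal F_u)<1-\delta.
$$

For each such vertex w, statement (J) at p_w gives a family 𝓖_w that depends on a set H_w of at most J coordinates.

Let f = (u, v) be bad, so that p_u ≤ p_v. We claim that π_f(H_u) meets H_v. Draw independent uniform numbers ξ₁, …, ξ_L from [0, 1], and put

$$
Y=\{l:\xi_l<p_u\},\qquad X=\pi_f(\{l:\xi_l<p_v\}).
$$

Then π_f(Y) ⊆ X, so X ∈ 𝓕_v implies Y ∈ 𝓕_u. If the claim fails, the events X ∈ 𝓖_v and Y ∉ 𝓖_u are independent. Each has probability at least δ − δ²/10 ≥ δ/2. Consequently

$$
\Pr[X\in\mathcal F_v\text{ and }Y\notin\mathcal F_u]\ge\frac{\delta^2}{4}-\frac{2\delta^2}{10}>0,
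$$

which is a contradiction.

Now label each vertex w independently with a uniform element of H_w, or arbitrarily if H_w is empty or undefined. Every bad edge is satisfied with probability at least 1/J². In the NO case the fraction of bad edges is thus at most J²η, and

$$
\mathbb E[\tau(v)-\tau(u)]\le 2+2KJ^2\eta. \tag{4}
$$

Each of 2Kδ, q³δ and 2KJ²η is at most 1/3. Combining (2), (3) and (4) gives ρ + γ ≥ 3K − 3. ∎

**THEOREM 5.4.** *Given (UG), for every fixed ε > 0 it is NP-hard to approximate MinOPSM within 3/2 − ε. This holds even for square matrices with distinct entries in every row.*

PROOF. Choose K so large that (3K − 4)/(2K + 2) > 3/2 − ε, and apply Lemmas 5.2 and 5.3. ∎

For the weighted problem a larger bound follows directly from vertex cover. In particular, Theorem 3.4 cannot extend to arbitrary entry weights if (UG) holds and P ≠ NP.

**PROPOSITION 5.5.** *Given (UG), for every fixed ε > 0 it is NP-hard to approximate weighted MinOPSM within 2 − ε.*

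PROOF. Khot and Regev [2008] proved this bound for vertex cover. Given a graph on [n], build a matrix with rows 0, …, n and columns 1, …, n + 1. Set a_ij = n + 1 + j if i and j are adjacent vertices, and a_ij = j otherwise. Give weight 1 to each entry (i, i) with i ∈ [n], weight n + 1 to entry (0, n + 1), and weight 0 to all other entries.

An independent set W gives a solution of cost n − |W|, with rows W ∪ {0} and columns W ∪ {n + 1}. Conversely, a solution of cost at most n keeps row 0 and column n + 1, so its columns appear in the given order. It cannot keep both row i and column j for adjacent i and j, because row i inverts {j, n + 1}. Its deleted diagonal entries therefore form a vertex cover whose size equals its cost. A solution of cost above n can be replaced by the trivial cover [n]. Thus the reduction preserves approximation factors. ∎

## 6. CONCLUSIONS

We have lowered the approximation factor for MinOPSM from 3 to 64/39 in polynomial time, and to less than 2.32 in O(m²n) time. Given the Unique Games Theorem and P ≠ NP, the threshold for polynomial-time approximation lies between 3/2 and 64/39. For weighted entries it lies between 2 and 5/2.

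We have not determined either threshold exactly. Our analysis assigns each column a deletion probability that depends only on its fractional value and on θ, and it uses conflicts among at most three columns. Larger conflict sets, or the positions of the columns, may allow a better factor. As with the earlier algorithms, our guarantees concern the number of deleted entries and give no constant factor for the maximization problem OPSM.
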